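# Incentive-Aware Recommender Systems Without a Known Good Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can persuade myopic users ("agents") to try a doubtful product ("arm") by pooling it with a product known to be worth their opportunity cost. We ask whether pooling still works when no such product exists and all past reviews are public. The arms must then vouch for one another, and each use of an arm as a guarantor may discredit it. We study Bernoulli arms in the cold-start regime, where an arm on its own stays acceptable forever with a small probability of order $\varepsilon$. Without pooling, order $1/\varepsilon$ arms are needed to keep the market alive. With pooling, we prove a sharp threshold at $\ln\ln(1/\varepsilon)/\ln(1/\rho)$ arms, where $\rho=\mathrm{Ai}(0)/\max\mathrm{Ai}\approx0.663$ and $\mathrm{Ai}$ is the Airy function. Above the threshold, an explicit incentive-compatible policy has sublinear regret with probability tending to one. Below it, every policy loses all its users with probability tending to one. For two arms we find the exact exponent: the best survival probability is $\varepsilon^{\alpha_*+o(1)}$, where $\alpha_*\approx0.544$.

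## 1 Introduction

An online platform learns about its products only when users try them, and users try a product only if they expect it to repay their time or money. A few unlucky reviews can therefore remove a good product from circulation for good. Dai, Xu, Qi and Jordan [7] address this cold-start problem by *pooling*. The platform, called the designer, recommends a lottery between a good arm and an untested arm. It keeps the weight of the untested arm low enough that the lottery is worth the agent's opportunity cost.

Their adaptive recommendation policy (ARP) starts from an arm whose mean is known to exceed the cost. They regard this assumption as necessary, and suggest that platforms meet it through costly product research. A new marketplace, however, may have only untested products, each of which looks barely worth trying.

In this paper, we ask how many unknown arms can take the place of one known good arm. We assume that the whole history is public, so that the designer has no informational advantage and pooling is her only instrument. An arm that currently looks good can subsidize an arm that looks bad. Doing so generates reviews of the first arm, which may then look bad itself. If all arms look bad at once, no lottery is acceptable and learning stops forever.

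Very few arms turn out to be enough. Suppose a single arm survives on its own with probability of order $\varepsilon$. Then about $2.43\ln\ln(1/\varepsilon)$ arms are necessary and sufficient with pooling, compared with order $1/\varepsilon$ without it. The rule that achieves this draws its subsidy from the *worst acceptable* arm, whereas ARP draws it from the best one.

### 1.1 Related Work

*Incentivized Exploration.* Kremer, Mansour and Perry [12] and Che and Hörner [6] showed how a designer can induce exploration by withholding information. Mansour, Slivkins and Syrgkanis [13], Sellke and Slivkins [16], and Immorlica et al. [9] developed this approach for stochastic rewards. All of these policies need agents to know less than the designer. We take the opportunity-cost constraint, the pooling mechanism and the cold-start question from [7].

*Safe Exploration.* The closest earlier work is by Bahar, Ben-Porat, Leyton-Brown and Tennenholtz [4]; see also [3]. They impose our constraint on lotteries, but their rewards are static. One pull reveals an arm, so one favorable pull provides a permanent guarantor. They list stochastic rewards as a direction for future work. Their optimal policy pools the best unacceptable arm with an arbitrary acceptable arm and leaves the agent indifferent. Our rule is theirs with a specific choice of the acceptable arm, and our analysis depends on that choice. Conservative bandits [18] and survival bandits [14] constrain cumulative rewards, so surplus can be saved for later rounds. Here it cannot.

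*Social Learning.* Banihashem et al. [5] bound the probability that myopic agents who see the full history fail to learn. Koh and Li [11] characterize when two-action social learning with heterogeneous tastes is nearly efficient, including limits with weak signals. In both papers agents choose a specific action, so pooling is unavailable.

*Controlled Diffusions.* Our problem resembles the allocation of time among diffusions in [10] and the allocation of drift in Aldous's "up the river" problem [17], although the constraints differ. Survival exponents of uncontrolled integrated processes are studied in [2]. We use two classical tools: the connection between Airy functions and Brownian area (e.g., [8]), and the mixing of martingales over a scale parameter [15].

### 1.2 Our Contributions

To our knowledge, these are the first results on how the survival probability under pooling scales when rewards are noisy.

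- *A Policy Without a Known Good Arm.* The nearest-pair policy (NPP) is incentive compatible whatever part of the history agents see. With enough arms, it has sublinear regret with high probability (Theorems 1 and 2).
- *A Sharp Threshold.* A bound valid for all policies matches NPP in the leading constant of the number of arms (Theorems 3 and 4). Pooling reduces the number of arms required doubly exponentially (Theorem 5).
- *An Exact Exponent.* For two arms, we determine the optimal survival exponent and show that the nearest-pair rule attains it (Theorem 6).

Neither the threshold constant nor the exponent depends on the cost or on the shape of the prior.

Section 2 sets up the model. Section 3 treats many arms, Section 4 compares benchmarks, and Section 5 treats two arms. Section 6 discusses what remains open. The proofs are in the Appendix.

## 2 Model

### 2.1 Interaction Protocol

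Fix an opportunity cost $c\in(0,1)$ and a distribution $\Pi$ with bounded support, mean $0$ and variance $1$. There are $m$ arms. Arm $i$ gives independent Bernoulli rewards with mean
$$\mu_i=c+\lambda+\sigma\xi_i,\qquad \xi_1,\dots,\xi_m\overset{\text{i.i.d.}}{\sim}\Pi .$$
The margin $\lambda\ge0$, the spread $\sigma>0$ and $\Pi$ are common knowledge. Nobody observes the $\xi_i$. A negative margin is excluded because no agent would then accept the first offer.

Let $\mathcal F_t$ be the public history after round $t$, including all pulled arms and rewards, and let $\hat\mu_{i,t}=\mathbb E[\mu_i\mid\mathcal F_t]$. In round $t$, the designer may offer a lottery $\mathbf p_t$ over the arms. Agent $t$ follows ($y_t=1$) or declines ($y_t=0$). If she follows, an arm $I_t\sim\mathbf p_t$ is pulled, and the arm and its reward become public.

### 2.2 Agent's Incentive

Agent $t$ follows if and only if
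$$\sum_{i=1}^m p_{i,t}\,\hat\mu_{i,t-1}\ge c. \tag{1}$$
She decides before the lottery is drawn, as a passenger accepts a ride before being assigned a driver.

The constraint in [7] is written conditionally on the recommended arm, and is verified in the sampling step by averaging over the two pooled arms. With a public history these two readings differ. Eq. (1) is the averaged one, and Section 4 treats the other.

### 2.3 Cold-Start Regime

We measure the severity of the cold start by
$$\varepsilon=\sigma+\lambda/\sigma .$$
A small $\varepsilon$ means that single reviews are weak evidence and that the margin is small compared with the uncertainty about quality. Theorem 5 shows that $\varepsilon$ is, up to constants, the probability that an arm survives on its own. We always take $\varepsilon$ small enough that $\mu_i\in[c/2,(1+c)/2]$. Limits as $\varepsilon\to0$ are uniform in $(\lambda,\sigma)$.

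Define the *score* of arm $i$ by
$$x_{i,t}=\sqrt{c(1-c)}\;(\hat\mu_{i,t}-c)/\sigma^2 .$$
An early review moves a score by an amount of order one. Eq. (1) becomes $\sum_ip_ix_i\ge0$. We write $x_\circ\ge0$ for the common initial score.

### 2.4 Designer's Objective

The market *collapses* when all scores are negative. It *survives* if infinitely many agents follow. Let $V_m$ be the supremum of the survival probability over all policies. With $\mu^*=\max_i\mu_i$, the welfare regret is
$$R_T=\sum_{t=1}^T\Big[(\mu^*-c)^+-(\mu_{I_t}-c)\,y_t\Big].$$
If $\mu^*>c$ and the market does not survive, then $R_T$ is linear in $T$. Hence every policy satisfies
$$\mathbb P(R_T/T\to0)\le V_m+\Pi(\xi\le0)^m. \tag{2}$$

## 3 Optimal Policy With Many Arms

The Airy function solves $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$ and attains its maximum at $z=-b\approx-1.019$. Put
$$A(z)=\frac{\mathrm{Ai}(z)}{\mathrm{Ai}(-b)},\qquad \rho=A(0)\approx0.6628 .$$

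### 3.1 Nearest-Pair Policy

Let $i$ be an arm with the smallest nonnegative score, and let $j$ be an arm with the largest negative score. The *nearest-pair rule* offers
$$p_i=\frac{|x_j|}{x_i+|x_j|},\qquad p_j=\frac{x_i}{x_i+|x_j|}. \tag{3}$$
If no score is negative, it offers arm $i$ alone. Algorithm 1 builds on this rule. It is stated for large $m$ and small $\varepsilon$, where its parameters satisfy $r\le L/4$.

> **Algorithm 1: Nearest-Pair Policy (NPP)**
>
> **Step 1 (Input).** Set $\bar m=\min\{m,\lfloor\ln(1/\varepsilon)\rfloor\}$, $k=\lfloor\bar m/\ln\bar m\rfloor$, $L=\bar m^{-3/5}/\sigma$ and $r=(\ln\bar m)/(k\sigma)$. Declare $\bar m-k$ arms active and $k$ other arms reserved.
>
> **Step 2 (Pooling).** Offer each active arm once, alone. Then apply the nearest-pair rule to the active arms while their largest score lies in $[0,L)$. If that score becomes negative, go to Step 4. Otherwise call the arm that reached $L$ the leader.
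>
> **Step 3 (Consolidation).** Take the reserved arms in turn. While the current one has a score in $(-r,r)$, pool it with the leader, giving the leader weight $2r/L$. Go to Step 4 at once if the leader's score falls below $L/2$.
>
> **Step 4 (Exploration and Exploitation).** While $e_t=(\max_i\hat\mu_{i,t-1}-c)/\sqrt t$ is nonnegative, put weight $1-e_t$ on an arm with the largest score and spread weight $e_t$ uniformly over all $m$ arms.

Step 2 carries the market through the cold start and determines the threshold. Its leader may still be a bad arm. Step 3 therefore uses the leader to promote many fresh arms, at least one of which is likely to stay acceptable forever. That arm then plays the role of the known good arm in [7], although the designer need not know which arm it is.

### 3.2 Incentive Guarantee

**Theorem 1.** *Every lottery offered by NPP satisfies Eq. (1). Following remains optimal for an agent who observes only part of the history.*

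In particular, the guarantee covers the transparent mechanisms of [7], which publish rewards and withhold the identities of the arms.

### 3.3 Regret Analysis

**Theorem 2.** *Fix $\rho_+\in(\rho,1)$. As $m\to\infty$ and $\varepsilon\to0$, at any relative rate, NPP satisfies*
$$\mathbb P\big(\text{every agent follows and }R_T/T\to0\big)\ \ge\ \varepsilon^{\rho_+^m}-o(1).$$

The next theorem shows that no policy can improve the base $\rho$.

**Theorem 3.** *Fix $\rho_-\in(0,\rho)$. There is a constant $C\ge1$ such that, for all sufficiently small $\varepsilon$ and all $m\ge1$,*
$$V_m\le\varepsilon^{\rho_-^m/C}+\varepsilon .$$

Together these bounds give our main result.

**Theorem 4.** *Let*
$$m_*=\frac{\ln\ln(1/\varepsilon)}{\ln(1/\rho)}\approx2.43\,\ln\ln(1/\varepsilon),$$
*and fix $\delta\in(0,1)$.*

*(a) If $m\ge(1+\delta)m_*$, then under NPP the market survives and $R_T/T\to0$, with probability tending to one as $\varepsilon\to0$.*

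*(b) If $m\le(1-\delta)m_*$, then $V_m\to0$ as $\varepsilon\to0$.*

*(c) For fixed $m$, let $\underline\alpha_m$ and $\overline\alpha_m$ be the lower and upper limits of $\ln V_m/\ln\varepsilon$ as $\varepsilon\to0$. Then $\underline\alpha_m^{1/m}$ and $\overline\alpha_m^{1/m}$ both tend to $\rho$ as $m\to\infty$.*

By Eq. (2), if $m\to\infty$ in case (b), every policy has linear regret with probability tending to one.

The constant has an informal explanation. If scores were Brownian motions, the product $\prod_iA(\kappa x_i)$ would have drift proportional to $\sum_ip_ix_i$, which is the agent's surplus. No acceptable lottery can therefore push the product down on average. When all scores are small compared with $1/\kappa$, the product is about $\rho^m$. It never exceeds one, and it nearly vanishes once a score is much larger than $1/\kappa$. So each increase in scale fails with probability at least about $\rho^m$, and there are of order $\ln(1/\varepsilon)$ scales to cross. The harder part of the proof shows that one rule meets this bound at all scales at once.

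## 4 Benchmark Recommendation Policies

*Known Good Arm.* If one arm is known to have mean above $c$, it can always be offered, and the market survives with probability one.

*No Disclosure.* Suppose agents see neither the history nor the current lottery. A uniformly random arm has ex-ante mean $c+\lambda$, and the arm with the largest score has at least this mean. Any fixed schedule that mixes the two is acceptable, so there is no cold-start problem.

*No Pooling.* Suppose the history is public and the agent sees the arm before deciding. An arm can then be pulled only while its own score is nonnegative.

**Theorem 5.** *Without pooling, the optimal survival probability is $1-(1-V_1)^m$. For small $\varepsilon$ we have $\varepsilon/C\le V_1\le C\varepsilon$, where $C$ depends only on $c$ and $\Pi$.*

Thus survival with high probability requires $m\varepsilon\to\infty$ without pooling. Theorems 4 and 5 assume the same public history, so the gap between them is due to pooling alone.

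## 5 Optimal Policy With Two Arms

Without pooling, a second arm at most doubles the survival probability. With pooling, it changes the exponent.

**Theorem 6.** *The equation*
$$\frac{3\,\Gamma(\frac23)\,\Gamma(\frac{2-\alpha}3)\,\Gamma(\frac{3+\alpha}3)}{\Gamma(\frac13)\,\Gamma(\frac{1-\alpha}3)\,\Gamma(\frac{2+\alpha}3)}=\frac{\alpha}{2-\alpha} \tag{4}$$
*has a unique root $\alpha_*\in(0,1)$, and $V_2=\varepsilon^{\alpha_*+o(1)}$ as $\varepsilon\to0$. The nearest-pair rule, used in every round, attains this exponent.*

Numerically, $\alpha_*\approx0.544$. The proof constructs a homogeneous value function. It is elementary when both scores are positive and hypergeometric when one arm subsidizes the other. Eq. (4) says that the two pieces fit smoothly.

## 6 Discussion

Under a common prior, a small catalogue of untested products can replace the known good product on which pooling has relied. The survival results also hold for private costs that are i.i.d., independent of the arms, and equal to their smallest value $c$ with positive probability. A declined offer changes no score, so the designer can repeat it until it is accepted.

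Our results are asymptotic, and we have not optimized the lower-order terms or the regret rate of Step 4. For fixed $m\ge3$, we have not shown that $\underline\alpha_m=\overline\alpha_m$, or that the nearest-pair rule has exactly the optimal exponent. Arms with different priors and the ex-post fairness criterion of [7] are natural next steps.

## A Technical Proofs

### A.1 Preliminaries

The letter $C$ denotes a constant that is at least one and may change from line to line. It may depend on $c$, $\Pi$ and parameters declared fixed, but not on $m$, $\lambda$, $\sigma$ or the policy. The same applies to the phrases "small $\varepsilon$" and "large $m$".

A declined round changes no posterior, so we may delete such rounds when bounding $V_m$. A policy that stops before collapse can be continued with its best arm. We therefore consider only policies that satisfy Eq. (1) until collapse. Any coins used to select lotteries are included in $\mathcal F_t$.

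**Scores.** By definition,
$$|x_{i,t}|\le C/\sigma,\qquad \varepsilon/C\le\sigma(1+x_\circ)\le\varepsilon. \tag{5}$$
The posterior is a product measure, and a pull changes only the factor of the pulled arm. If arm $i$ returns reward $X$, Bayes' rule changes $\mathbb E[\xi_i^n\mid\mathcal F]$ by
$$\sigma\,\mathrm{Cov}(\xi_i^n,\xi_i\mid\mathcal F)\,\frac{X-\hat\mu_i}{\hat\mu_i(1-\hat\mu_i)},\qquad n=1,2 .$$
These two *moment martingales* therefore have increments at most $C\sigma$ in absolute value. The score changes by a mean-zero variable $\zeta_i$ with $|\zeta_i|\le D$, for a constant $D\ge1$. Its variance is
$$v_i=\mathrm{Var}(\xi_i\mid\mathcal F)^2\,\frac{c(1-c)}{\hat\mu_i(1-\hat\mu_i)} .$$

For fixed $\eta\in(0,1/2]$, call arm $i$ *regular* if $|v_i-1|\le\eta$. Call a state regular if all arms are. For small $\varepsilon$, an arm is regular whenever both its moment martingales are within $\eta/10$ of their initial values. In particular, it is regular during any fixed number of initial pulls. There is also a constant $d>0$ such that a pull of a regular arm moves its score by at least $d$, and each direction has probability at least $d$.

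If $M=\max_ix_i\ge0$ and $\sum_ip_ix_i\ge0$, then
$$\sum_{i:\,x_i\ge-M}p_i\ge\tfrac12, \tag{6}$$
since otherwise the average score would be negative.

Let $\nu$ be the first time the state is irregular. For a level $L$, let $\tau_L$ be the first time that $\max_ix_i\notin[0,L)$. The market *reaches* $L$ if $\tau_L<\infty$ and $\max_ix_i\ge L$ at that time.

**Lemma A.1.** *Fix $\eta$. For small $\varepsilon$, every policy and every $L\ge1$, the time $\tau_L\wedge\nu$ is almost surely finite, and*
$$\mathbb P(\nu\le\tau_L)\le q(L):=6m\exp\Big(-\frac1{C\sqrt m\,\sigma L}\Big).$$

*Proof.* We may assume $x_\circ<L$. The function $\chi(z)=((z+L+D)^+)^2$ is convex, and it is quadratic within distance $D$ of $[-L,\infty)$. By Eq. (6), $\sum_i\chi(x_i)$ has drift at least $1/4$ before $\tau_L\wedge\nu$. Up to that time it is at most $m(2L+2D)^2$. So the expected remaining time is at most $CmL^2$ from every history. Iterating Markov's inequality gives
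$$\mathbb P(\tau_L\wedge\nu>n)\le2e^{-n/(CmL^2)}.$$
The maximal Azuma inequality for the $2m$ moment martingales gives $\mathbb P(\nu\le n)\le4m\,e^{-1/(C\sigma^2n)}$. Add the two bounds at $n=\sqrt m\,L/\sigma$. ∎

We regard each arm's rewards as drawn in advance on an infinite tape. The tapes are independent.

**Lemma A.2.** *Suppose an arm has score at least $z>0$ at a finite stopping time. With conditional probability at least $\sigma z/C$, its score stays above $z/2$ along the rest of its tape. On this event the market never collapses.*

*Proof.* The scores along the unread tape form a martingale bounded by $C/\sigma$. Stop it when it is at most $z/2$. If $P$ is the probability of never stopping, then $z\le z/2+PC/\sigma$. ∎

**Lemma A.3.** *Let $x(n)$ be the score of one arm after $n$ pulls. Let $\theta$ be a stopping time for its tape, no later than the first time the arm is irregular for $\eta=1/2$. For small $\varepsilon$,*
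$$\mathbb E\theta\le2\,\mathrm{Var}\,x(\theta),\qquad \mathbb P(\text{the arm is irregular at }\theta)\le C\sigma^2\,\mathrm{Var}\,x(\theta).$$

*Proof.* The score is a bounded martingale whose increments before $\theta$ have variance at least $1/2$. This gives the first bound. Each moment martingale has variance at most $C\sigma^2\mathbb E\theta$ at time $\theta$, so Chebyshev's inequality gives the second. ∎

**The Airy function.** We use the standard facts [1, §10.4] that $A'(-b)=0$, that $A$ is positive and decreasing on $[-b,\infty)$, and that $A$ and $A'$ decay faster than exponentially at $+\infty$. Put $\ell=A'/A$. Since $(zA^2-A'^2)'=A^2$,
$$\ell'(z)=z-\ell(z)^2=-A(z)^{-2}\int_z^\infty A^2<0\qquad(z\ge-b). \tag{7}$$
So $A$ is log-concave on this range and $\ell(z)\to-\infty$. Log-concavity gives $A(z+s)\le A(z)e^{s\ell(z)}$. Hence Eq. (7) also gives $|\ell'(z)|\le1/(2|\ell(z)|)\to0$.

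### A.2 Proof of Theorem 1

In Step 2, each offered lottery is either a single arm with nonnegative score or the lottery in Eq. (3), whose mean score is zero. In Step 3, the mean score is at least $(2r/L)(L/2)-r=0$. In Step 4, the mean reward is at least $\max_i\hat\mu_{i,t-1}-e_t\ge c$. The claim for coarser information follows from the tower property. ∎

### A.3 Proof of Theorem 2

The main step is the following bound for the nearest-pair rule.

**Proposition A.4.** *Fix $\rho_+\in(\rho,1)$. There is an $\eta$ such that the following holds for large $m$, small $\varepsilon$ and $x_\circ+D<L\le1/\sigma$. If each of the $m$ arms is offered once and the nearest-pair rule is then used, then*
$$\mathbb P(\text{the market reaches }L)\ge(1-3m^{-1/4})\,\varepsilon^{\rho_+^m}-q(L).$$

*Proof.* We build a submartingale by mixing products of Airy functions over scales.

**The one-arm function.** Choose $a\in(0,1/10)$ such that $\rho_a:=A(-a)$ satisfies $\rho_ae^a<\rho_+$. Choose $z_1>0$ with $|\ell'(z_1)|\le a/2$. Define $h$ as follows:

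- $h(z)=0$ for $z\le a-b$;
- $h(z)=\ln A(z-a)$ for $a-b\le z\le a+z_1$;
- beyond $a+z_1$, $h$ continues linearly with slope $-K:=\ell(z_1)$.

Then $h$ is $C^1$, concave, nonincreasing and $K$-Lipschitz. Put $g=e^h$. By Eq. (7), $K^2\le z_1+a/2$. Hence $g''/g$ is bounded, $g''/g\le z-a/2$ almost everywhere on $(a-b,\infty)$, and $g$ is concave on $(-\infty,a]$.

Let $\beta=1-h(0)/h(a/16)\in(0,1)$. Concavity and monotonicity give
$$zh'(z)\le h(z)-h(0)\le\beta h(z)\qquad(z\ge a/16). \tag{8}$$
The continuous function $zh'(z)-\beta h(z)$ vanishes for $z\le a-b$. So we can fix $\delta\in(0,1/2)$ with
$$zh'(z)\le\beta h(z)+\beta a/2\qquad\big(z\le-(1-\delta)^2(b-a)\big). \tag{9}$$
Put $b'=(1-\delta)(b-a)$.

Let $\zeta$ have mean zero, $|\zeta|\le D$ and variance $v\in[1-\eta,1+\eta]$. Define $\gamma$ by
$$\mathbb E\,g(z+\kappa\zeta)=g(z)\big(1+\tfrac12\kappa^2\gamma\big).$$
Taylor's formula bounds $\gamma$ by the essential supremum of $v\,g''(z')/g(z)$ over $|z'-z|\le\kappa D$. Since $h$ is Lipschitz and $g''/g$ is bounded, this ratio equals $(g''/g)(z')+O(\eta+\kappa)$. We can therefore fix $\eta$ and $\kappa_0\le1/K$ so that, for $0<\kappa\le\kappa_0$,
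$$\gamma\le z-a/4\ \text{ if }z\ge-b',\qquad \gamma\le0\ \text{ if }z\le0,\qquad \gamma\le C\ \text{ always}. \tag{10}$$
The middle bound uses concavity of $g$ and $\kappa_0D\le a$.

**The potential.** Let $\alpha=\rho_+^m$ and $w(s)=\alpha s^{-1-\alpha}+1$. For a score vector $x$, put
$$\phi(s)=\sum_{i=1}^mh(s\kappa_0x_i),\qquad U(x)=\int_0^1\big(1-e^{\phi(s)-\phi(0)}\big)\,w(s)\,ds .$$
The function $\phi$ is concave and Lipschitz, with $\phi(0)=m\ln\rho_a$. The integral converges because $\alpha<1$. We prove four properties of $U$.

**(i) If no score is positive, then $U\le0$. If all scores are at most $z$, where $z\ge1$, then $U\le(mz)^\alpha/(1-\alpha)$.**

The first claim follows from monotonicity of $h$. For the second, $1-e^{\phi(s)-\phi(0)}\le\min\{1,mzs\}$. Integrating this bound against $w$ gives at most
$$\frac{\alpha}{1-\alpha}(mz)^\alpha+\big((mz)^\alpha-1\big)+1=\frac{(mz)^\alpha}{1-\alpha}.$$

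**(ii) For large $m$, $U>0$ implies $\phi\le-am$ on $[0,1]$.**

Suppose $\phi(s_*)>-am$. Then $\phi(s_*)>\phi(0)$, so concavity makes the integrand of $U$ nonpositive on $[0,s_*]$. On $[(1-1/m)s_*,s_*]$, concavity gives
$$e^{\phi(s)-\phi(0)}\ge(\rho_ae^a)^{1-m}.$$
This interval has $w$-mass at least $\alpha s_*^{-\alpha}/m$, and $[s_*,1]$ has $w$-mass at most $s_*^{-\alpha}$. Thus
$$U\le s_*^{-\alpha}\Big[1-\frac{\rho_+^m}{m}\big((\rho_ae^a)^{1-m}-1\big)\Big].$$
This is negative for large $m$, because $\rho_+>\rho_ae^a$.

**(iii) For large $m$, in a regular state with $U>0$, the nearest-pair rule gives $U$ nonnegative drift.**

By (i), some score is positive. Let $x_+$ be the smallest nonnegative score and $-x_-$ the largest negative score, with $x_-=\infty$ if there is none. For $\kappa=s\kappa_0$, let $\bar\gamma(s)$ be the average of the arms' values of $\gamma$ under the lottery. The drift of $U$ is
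$$-\tfrac12\kappa_0^2\,e^{-\phi(0)}\int_0^1\bar\gamma(s)\,e^{\phi(s)}\,s^2w(s)\,ds. \tag{11}$$

If $\kappa x_-\le b'$, then Eq. (10) gives $\bar\gamma\le-a/4$, because the lottery has mean score zero. If $\kappa x_->b'$ and $\kappa x_+\le a/8$, then the nonnegative arm has weight at least $1/2$, and Eq. (10) gives $\bar\gamma\le-a/16$. Therefore
$$\bar\gamma(s)\le-\frac a{16}\quad\text{for}\quad s\le s_0:=\frac1{\kappa_0}\max\Big\{\frac{b'}{x_-},\frac a{8x_+}\Big\}\in(0,\infty].$$
If $s_0\ge1$, we are done.

Otherwise let $s_1=(1-\delta)s_0$ and $z_i=s_1\kappa_0x_i$. By the definition of $x_+$ and $x_-$, *every* nonnegative $z_i$ lies in the range of Eq. (8), and *every* negative $z_i$ lies in the range of Eq. (9). This is where the choice of the nearest pair is used. By (ii),
$$s_1\phi'(s_1)=\sum_iz_ih'(z_i)\le\beta\phi(s_1)+\frac{\beta am}2\le-N,\qquad N:=\frac{\beta am}2 .$$
Concavity now gives $\phi\ge\phi(s_0)$ on $[s_1,s_0]$, and $\phi(s)\le\phi(s_0)-N(s/s_0-1)$ for $s\ge s_0$. Also, $w$ is decreasing and $(s/s_0)^2\le e^{2(s/s_0-1)}$. Discarding the negative contribution of $[0,s_1]$, the integral in Eq. (11) is at most
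$$s_0^3\,w(s_0)\,e^{\phi(s_0)}\Big[-\frac a{16}\,\delta(1-\delta)^2+\frac C{N-2}\Big].$$
This is negative for large $m$.

**(iv) For large $m$, after each arm is pulled once, $\mathbb EU\ge(1-2m^{-1/4})(1+x_\circ)^\alpha$.**

By independence, with $\kappa=s\kappa_0$,
$$\mathbb E\,e^{\phi(s)-\phi(0)}=\big(\mathbb E\,g(\kappa x_\circ+\kappa\zeta)/g(0)\big)^m .$$
If $x_\circ\le2D$, monotonicity and Eq. (10) at $z=0$ bound the base by $1-a\kappa^2/8$. If $x_\circ>2D$, the base is at most $g(\kappa x_\circ/2)/g(0)\le e^{h'(0)\kappa x_\circ/2}$, where $h'(0)<0$.

In both cases the expectation is at most one for all $s$. It is at most $e^{-\sqrt m/C}$ for $s\ge s_2:=m^{-1/4}/(1+x_\circ)$. Hence
$$\mathbb EU\ge\big(1-e^{-\sqrt m/C}\big)\big(s_2^{-\alpha}-s_2\big),$$
which implies (iv).

**Conclusion.** During the initial pulls the state stays regular and all scores stay below $L$. After them, stop when $U\le0$ or at $\tau_L\wedge\nu$, whichever comes first. By (iii), the stopped potential is a bounded submartingale. Its final value is positive only if the market reaches $L$ or $\nu\le\tau_L$. Properties (i) and (iv) and Lemma A.1 give
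$$(1-2m^{-1/4})(1+x_\circ)^\alpha\le\frac{(m(L+D))^\alpha}{1-\alpha}\,\big[\mathbb P(\text{reach }L)+q(L)\big].$$
By Eq. (5), $(1+x_\circ)/(L+D)\ge\varepsilon/C$. The factor $(1-\alpha)(Cm)^{-\alpha}$ tends to one exponentially fast in $m$. The proposition follows. ∎

We now follow the steps of NPP. As $m\to\infty$ and $\varepsilon\to0$, its parameters satisfy
$$\frac r{1+x_\circ}\to\infty,\qquad k\sigma r\to\infty,\qquad k\sigma^2r^2\to0,\qquad\frac{kr^3}{L^3}\to0. \tag{12}$$

*The pooling step.* Apply Proposition A.4 to the $\bar m-k$ active arms, with a base $\rho'\in(\rho,\rho_+)$. For large $\bar m$ we have $\rho'^{\,\bar m-k}\le\rho_+^{\bar m}$, and the error term is at most $6\bar m\exp(-\bar m^{1/10}/C)$. So a leader is found with probability at least $\varepsilon^{\rho_+^{\bar m}}-o(1)$. If $\bar m<m$, this bound is $1-o(1)$. In either case it is at least $\varepsilon^{\rho_+^m}-o(1)$.

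*The consolidation step.* Condition on a successful Step 2. The reserved tapes are independent of that step. For a reserved arm $j$, let $\theta_j$ be the number of pulls until its score leaves $(-r,r)$ or it becomes irregular for $\eta=1/2$. Lemma A.3 gives $\mathbb E\theta_j\le8r^2$. It also bounds the probability that some reserved arm is irregular at its time $\theta_j$ by $Ck\sigma^2r^2=o(1)$.

Follow Step 3 until it ends or a reserved arm becomes irregular. The expected number of pulls of reserved arms is at most $8kr^2$. Each round pulls the leader with probability $2r/L\le1/2$, so its expected number of pulls is at most $32kr^3/L$. By Doob's inequality, its score falls below $L/2$ with probability at most $Ckr^3/L^3=o(1)$. Hence, with probability $1-o(1)$, Step 3 runs every reserved arm out of $(-r,r)$ in finite time.

The score of arm $j$ at $\theta_j$ has nonnegative mean and is at most $2r$. It is therefore at most $-r$ with probability at most $2/3$, and at least $r$ with probability at least $1/4$. By Lemma A.2, with probability at least $\sigma r/C$, its tape leaves $(-r,r)$ at the top and then stays above $r/2$ forever. These events are independent across reserved arms. By Eq. (12), at least one occurs with probability $1-o(1)$.

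*The exploration and exploitation step.* On the events above, the largest score stays above $r/2$ throughout Step 4. Every agent follows, and $\sum_te_t=\infty$. By the conditional Borel–Cantelli lemma, every arm is pulled infinitely often. Each $\mu_i$ is determined by its tape, so martingale convergence gives $\hat\mu_{i,t}\to\mu_i$. Thus $\mu^*>c$, and eventually every arm with the largest score is optimal. Since $e_t\le t^{-1/2}$, the number of uniform draws up to time $T$ is almost surely $o(T)$. Therefore $R_T/T\to0$. ∎

### A.4 Proof of Theorem 3

For $a\in(0,1/10)$, define
$$F(z)=A(\max\{z+a,-b\}),\qquad f=(F-a/4)^+ .$$
The function $f$ is nonincreasing and takes values in $[0,1]$. Since $f(a)\to\rho$ as $a\to0$, we can fix $a$ with $f(a)\ge\max\{\rho_-,1/2\}$. Let $z_2>a$ be the first zero of $f$.

The function $F$ is $C^1$, and almost everywhere
$$F''(z)\ge G(z):=\max\{z+a,-b\}\,F(z).$$
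Here $G$ is bounded and Lipschitz. Wherever $f(z)>0$, we have
$$G(z)\ge zf(z)+a^2/4 .$$
For $z\ge0$, this follows from $F\ge f$ and $F\ge a/4$. For $z<0$, it follows from $G\ge(z+a)f-ab/4$ and $f\ge1/2$.

Let $\zeta$ be the increment of a regular arm, with variance $v$. Fix $\eta$ and $\kappa_0$ small enough. For $\kappa\le\kappa_0$ and $f(z)>0$, the inequality $f\ge F-a/4$ and Taylor's formula give
$$\mathbb Ef(z+\kappa\zeta)\ge f(z)+\tfrac12\kappa^2v\inf_{|z'-z|\le\kappa D}G(z')\ge f(z)\big(1+\tfrac12\kappa^2z\big).$$
Put $\Psi_\kappa=\prod_if(\kappa x_i)\in[0,1]$. In a regular state, its expected next value is at least
$$\Psi_\kappa\Big(1+\tfrac12\kappa^3\sum_ip_ix_i\Big)\ge\Psi_\kappa .$$
This is trivial if $\Psi_\kappa=0$. So $\Psi_\kappa$ is a submartingale up to $\nu$ under every policy.

Let $Q=2z_2/a$, $L_0=\max\{1+x_\circ,D,a/\kappa_0\}$ and $L_j=Q^jL_0$. Let $E_j$ be the event that the market reaches $L_j$ before $\nu$. These events decrease in $j$.

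On $E_j$, all scores at time $\tau_{L_j}$ are at most $2L_j$. With $\kappa=a/(2L_j)$, we then have $\Psi_\kappa\ge f(a)^m$. On $E_{j+1}$, we have $\Psi_\kappa=0$ at time $\tau_{L_{j+1}}$. Optional stopping at $\tau_{L_{j+1}}\wedge\nu$ gives
$$\mathbb P(E_{j+1})\le\big(1-f(a)^m\big)\,\mathbb P(E_j)\le(1-\rho_-^m)\,\mathbb P(E_j).$$

Let $J$ be the largest index with $L_J\le\sqrt\varepsilon/\sigma$. By Eq. (5), $J\ge\ln(1/\varepsilon)/C$ for small $\varepsilon$. Survival implies $E_J$ or $\nu\le\tau_{L_J}$. Lemma A.1 gives
$$V_m\le\varepsilon^{\rho_-^m/C}+6m\exp\Big(-\frac1{C\sqrt{m\varepsilon}}\Big).$$
If $m\le\varepsilon^{-1/2}$, the last term is at most $\varepsilon$. If $m>\varepsilon^{-1/2}$, the claimed bound is at least one, because $\rho_-^m\ln(1/\varepsilon)\le\varepsilon$. ∎

### A.5 Proof of Theorem 4

Note that $\ln(1/\varepsilon)=\rho^{-m_*}$.

For (a), choose $\rho_+>\rho$ with $\rho_+^{1+\delta}<\rho$. Then $\rho_+^m\ln(1/\varepsilon)\to0$, and Theorem 2 applies.

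For (b), choose $\rho_-<\rho$ with $\rho_-^{1-\delta}>\rho$. Then $\rho_-^m\ln(1/\varepsilon)\to\infty$, and Theorem 3 applies.

For (c), Theorem 3 gives $\underline\alpha_m\ge\rho_-^m/C$. Conversely, fix a large $m$ and take $L=1/(\sigma\ln^2(1/\varepsilon))$, so that $q(L)=o(\varepsilon)$. Proposition A.4 and Lemma A.2 give
$$V_m\ge\frac{\varepsilon^{\rho_+^m}}{C\ln^2(1/\varepsilon)}$$
once $\varepsilon$ is small enough in terms of $m$. Hence $\overline\alpha_m\le\rho_+^m$. Take $m$-th roots, let $m\to\infty$, and then let $\rho_\pm\to\rho$. ∎

### A.6 Proof of Theorem 5

Without pooling, an arm with a negative score is never pulled again. Survival is thus possible exactly when some tape keeps its score nonnegative forever. Each tape does so with probability $V_1$, independently of the others. This gives the formula.

With probability at least $d$, the first pull raises the score to at least $x_\circ+d$. Lemma A.2 and Eq. (5) then give $V_1\ge\varepsilon/C$.

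For the upper bound, let $\theta$ be the first time the score is negative or the arm is irregular for $\eta=1/2$. It is finite by Lemma A.3. Since $0\le x(\theta)+D\le C/\sigma$,
$$\mathrm{Var}\,x(\theta)\le\mathbb E\big(x(\theta)+D\big)^2\le(C/\sigma)(x_\circ+D).$$
Survival requires the arm to be irregular at $\theta$. Lemma A.3 gives $V_1\le C\sigma(x_\circ+D)\le C\varepsilon$. ∎

### A.7 Proof of Theorem 6

As $\alpha\downarrow0$, the left side of Eq. (4) has a positive limit and the right side tends to zero. As $\alpha\uparrow1$, the two sides tend to zero and one. So a root exists. Let $\alpha$ be any root. We show that $\ln V_2/\ln\varepsilon\to\alpha$, which also proves uniqueness.

**The value function.** Write $\mathsf F(s,s';z)={}_2F_1(s,s';\tfrac43;z)$. We use two standard facts.

First, Euler's integral [1, 15.3.1] shows that $\mathsf F(s,s';z)$ is analytic and positive for real $z<1$ whenever $0<s<4/3$.

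Second, for $z>1$ and $s-s'\notin\mathbb Z$, the connection formula [1, 15.3.7] reads
$$\mathsf F(s,s';-z)=\frac{\Gamma(\frac43)\Gamma(s'-s)}{\Gamma(s')\Gamma(\frac43-s)}\,z^{-s}S_1(1/z)+\frac{\Gamma(\frac43)\Gamma(s-s')}{\Gamma(s)\Gamma(\frac43-s')}\,z^{-s'}S_2(1/z), \tag{13}$$
where $S_1$ and $S_2$ are convergent power series with constant term one.

Put $a_1=(1-\alpha)/3$, $a_2=(2-\alpha)/3$ and $\omega=\alpha/(2-\alpha)$. Let $B>0$ be the reciprocal of the first coefficient in Eq. (13) at $(s,s')=(a_1,a_2)$. On the cone $\mathcal K=\{\mathbf x\in\mathbb R^2:\max_ix_i\ge0\}$, define a symmetric function $u$ by $u(0,0)=0$ and
$$u(x,z)=x^\alpha+\omega x^{\alpha-1}z\qquad(x\ge z\ge0,\ x>0),$$
$$u(x,-y)=B\,x\,y^{\alpha-1}\,\mathsf F(a_1,a_2;-x^3/y^3)\qquad(x\ge0,\ y>0).$$
It is homogeneous of degree $\alpha$. The second formula extends $u$ analytically to $-y/2\le x<0$, where it is negative.

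In the first region, both partial derivatives are at least $\omega x^{\alpha-1}$, with equality on the diagonal. Also
$$\partial_{11}u=\alpha(\alpha-1)x^{\alpha-3}(x-z)\le0,\qquad\partial_{22}u=0 .$$
Hence $u$ is $C^2$ across the diagonal. By Eq. (13), the identity $\Gamma(-\frac13)=-3\Gamma(\frac23)$, and Eq. (4),
$$u(x,-y)=x^\alpha S_1(y^3/x^3)-\omega x^{\alpha-1}y\,S_2(y^3/x^3)\qquad(0<y<x).$$
Hence $u$ is also $C^2$ across the positive axes.

In the second region, termwise differentiation and analytic continuation give
$$\partial_2u=(1-\alpha)B\,x\,y^{\alpha-2}\,\mathsf F(a_1+1,a_2;-x^3/y^3),$$
$$\partial_{22}u=(1-\alpha)(2-\alpha)B\,x\,y^{\alpha-3}\,\mathsf F(a_1+1,a_2+1;-x^3/y^3),\qquad \partial_{11}u=-\frac xy\,\partial_{22}u .$$
Since $a_1+1<4/3$, both $\partial_2u$ and $\partial_{22}u$ are positive for $x>0$. The identity $x\,\partial_1u=\alpha u+y\,\partial_2u$ shows that $\partial_1u>0$ for $x>0$. At $x=0$ we have $\partial_1u=By^{\alpha-1}>0$. Moreover, in this region
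$$\sum_ip_i\,\partial_{ii}u=-\frac{\partial_{22}u}{y}\sum_ip_ix_i .$$

Consequently, throughout $\mathcal K\setminus\{0\}$, every acceptable lottery satisfies
$$\sum_ip_i\,\partial_{ii}u\le0,\quad\text{with equality for the nearest-pair rule.} \tag{14}$$
By homogeneity and compactness, on the same set,
$$\frac{(\max_ix_i)\,|\mathbf x|^{\alpha-1}}C\le u\le C|\mathbf x|^\alpha,\qquad \partial_iu\ge\frac{|\mathbf x|^{\alpha-1}}C\ \text{ if }x_i\ge-\max_jx_j. \tag{15}$$

**One-step estimates.** Fix $\delta\in(0,1)$ with $\alpha(1+\delta)<1$, and put $Y=u(\mathbf x)+2$. The second derivatives of $u$ are homogeneous of degree $\alpha-2$. They are uniformly continuous near the intersection of $\mathcal K$ with the unit circle. So Taylor's formula and Eqs. (6), (14) and (15) give the following. For each $\eta$ there is a $K_0$ such that, in regular states of $\mathcal K$ with $|\mathbf x|\ge K_0$, the increment $\Delta Y$ satisfies
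$$|\Delta Y|\le1,\qquad\mathbb E(\Delta Y)^2\ge|\mathbf x|^{2\alpha-2}/C,\qquad\mathbb E\Delta Y\le C\eta|\mathbf x|^{\alpha-2}.$$
Under the nearest-pair rule, also $\mathbb E\Delta Y\ge-C\eta|\mathbf x|^{\alpha-2}$. Here $C$ does not depend on $\eta$.

Since $Y\ge2$, a second Taylor expansion gives
$$\mathbb E\Delta(Y^{1-\delta})\le(1-\delta)Y^{-\delta}\Big[\mathbb E\Delta Y-\frac{\delta\,\mathbb E(\Delta Y)^2}{8Y}\Big],$$
$$\mathbb E\Delta(Y^{1+\delta})\ge(1+\delta)Y^{\delta}\Big[\mathbb E\Delta Y+\frac{\delta\,\mathbb E(\Delta Y)^2}{8Y}\Big].$$
We have $Y\le C|\mathbf x|^\alpha$ in these states. Fix $\eta$ small enough in terms of $\delta$. Then in these states $Y^{1-\delta}$ has nonpositive drift under every policy, and $Y^{1+\delta}$ has nonnegative drift under the nearest-pair rule.

Put $\Lambda=\ln(1/\varepsilon)$ and $L=1/(\sigma\Lambda^2)$, so that $q(L)=o(\varepsilon)$.

**Upper bound.** Let $H=Y^{1-\delta}$ before collapse and $H=0$ from collapse onward. A round that starts with $|\mathbf x|<K_0$ increases $H$ by at most a constant. We claim that the expected number of such rounds before $\tau_L\wedge\nu$ is bounded.

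While the state is regular and the largest score lies in $[0,K_0)$, Eq. (6) shows that, with probability at least $d/2$, a score that is at least $-K_0$ falls by at least $d$. This can happen at most $n_0=2\lceil2K_0/d\rceil+2$ times in succession. So from any state with $|\mathbf x|<K_0$, the process stops within $n_0$ rounds with probability at least $(d/2)^{n_0}$. The claim follows.

It follows that $\mathbb EH_{\tau_L\wedge\nu}\le C(1+x_\circ)^{\alpha(1-\delta)}$. On reaching $L$, Eqs. (5) and (15) give $Y\ge\sigma^{-\alpha}/(C\Lambda^2)$. By Markov's inequality,
$$V_2\le C(\Lambda^2\varepsilon^\alpha)^{1-\delta}+q(L). \tag{16}$$

**Lower bound.** Use the nearest-pair rule. Choose a constant $Y_*\ge3$ such that $Y>Y_*$ implies $|\mathbf x|\ge K_0$. While both scores are nonnegative, the rule pulls the lower one. A bounded initial run of rewards equal to one therefore lifts both scores above any given constant. Hence, with probability at least $1/C$, after a bounded number of rounds the state is regular, both scores are below $L$, and $Y\ge\max\{2Y_*,x_\circ^\alpha\}$.

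From there, stop when $Y\le Y_*$ or at $\tau_L\wedge\nu$, whichever comes first. Up to this time $Y>2$, so $u>0$ and the market has not collapsed. The stopped process $Y^{1+\delta}$ is a submartingale bounded by $C\sigma^{-\alpha(1+\delta)}$. Its initial value exceeds $Y_*^{1+\delta}$ by at least $(1+x_\circ)^{\alpha(1+\delta)}/C$. Optional stopping and Eq. (5) give
$$\mathbb P(\text{reach }L)+q(L)\ge\varepsilon^{\alpha(1+\delta)}/C .$$
By Lemma A.2, the market survives under this rule with probability at least $\varepsilon^{\alpha(1+\delta)}/(C\Lambda^2)$. Since $\delta$ can be arbitrarily small, this bound and Eq. (16) prove the theorem. ∎
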